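\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\sign}{sign}

\title{Complete cells in symmetric classes:\\ a proof of Roudneff's conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cell of an arrangement of $n$ pseudohyperplanes in real projective $d$-space is complete if all $n$ of them bound it. Roudneff conjectured in 1991 that for $n\ge 2d+1\ge5$ there are at most $\sum_{i=0}^{d-2}\binom{n-1}{i}$ complete cells. This was known for $d\le4$ and for Lawrence arrangements. We prove the conjecture in every dimension. More generally, an oriented matroid of rank $r\ge2k$ on $n\ge2(r-k)+1$ elements has at most $2\sum_{i=0}^{r-2k-1}\binom{n-1}{i}$ reorientations that are $k$-neighborly. Both the bound and the range of $n$ are best possible. The proof treats the cells as a concept class, and uses only that this class is closed under negation and has VC dimension at most $r$. We also show that for $d\ge3$ and $n\ge2d+2$ only the cyclic arrangement attains Roudneff's bound.
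\end{abstract}

\section{Introduction}

Counting the cells of an arrangement and counting the concepts of a class are closely related tasks. A cell is described by the side it takes of each hyperplane, so the cells form a class of sign vectors. The dimension of the ambient space bounds the Vapnik--Chervonenkis (VC) dimension of this class, and the classical bound on the number of cells follows. In the projective space $\mathbb P^d$, a collection of $n$ hyperplanes has at most $\Phi_d(n-1)$ cells, where
\[
\Phi_q(m):=\sum_{i=0}^{q}\binom mi\qquad(\text{and }\Phi_q(m):=0\text{ for }q<0).
\]

How many of these cells can be as complicated as possible? A cell is \emph{complete} if it has a facet on every hyperplane. Dually, the complete cells correspond to the different ways of bringing a set of $n$ points into convex position by a projective transformation. In the language of concept classes, a complete cell is a concept that stays in the class when any one of its labels is flipped. It is easy to see that this demand lowers the VC dimension by at least one. Roudneff's conjecture says that for arrangements the count drops by two full dimensions, from $\Phi_d(n-1)$ to $\Phi_{d-2}(n-1)$. We show that the second dimension is paid for by symmetry alone.

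\subsection*{Previous work}

\citet{Rou} showed that for $n\ge2d+1\ge5$ the cyclic arrangement of $n$ hyperplanes in $\mathbb P^d$ has exactly $\Phi_{d-2}(n-1)$ complete cells. He conjectured that no arrangement of pseudohyperplanes has more, and he reduced the problem to $n=2d+1$. The case $d=2$ is classical. \citet{RA} settled $d=3$, and \citet{HKMS} settled $d=4$ with the help of a computer. \citet{MRA} proved the conjecture for the arrangements that come from Lawrence oriented matroids. As far as we know, it has remained open for every $d\ge5$.

\citet{HKM} asked more generally whether the cyclic arrangement maximizes the number of $k$-neighborly reorientations of an oriented matroid of rank $r$. Complete cells are the case $k=1$, $r=d+1$. They confirmed this for $r=2k+1$ and for $(r,k)=(6,2)$. \citet{HM} obtained further cases for Lawrence oriented matroids, as well as an asymptotic version for $n\to\infty$.

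Our starting point is the compression scheme of \citet{MW} for extremal classes, which include the cells of a generic arrangement inside a convex domain. That scheme records the dimension set of a maximal cube and forgets where the cube lies. By maximality, any cube with that dimension set gives the right answer. We use a linear form of this principle (Lemma~\ref{lem:cube}), in which concepts are replaced by real functions on concepts.

The two linear tools we need are not new in themselves. Lemma~\ref{lem:cube} underlies the work of \citet{FP} on null designs and the algebraic proofs of the Sauer--Shelah Lemma and the Sandwich Theorem \citep{Smo,Gur,MR}. Removing Fourier levels with a polynomial in the adjacency operator is the device behind the covering radius bound of \citet{Del}. Our contribution is the way the two are combined in Lemmas~\ref{lem:few} and~\ref{lem:many}.

\subsection*{Our results}

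Our main result (Theorem~\ref{thm:main}) concerns any class $C\subseteq\{\pm1\}^n$ of VC dimension at most $r$ that is closed under negation. If $r\ge2k$ and $n\ge2(r-k)+1$, then at most $2\Phi_{r-2k-1}(n-1)$ concepts have their whole Hamming ball of radius $k$ inside $C$. The case $k=1$ proves Roudneff's conjecture. The general case answers the question of \citet{HKM} for all $n\ge2(r-k)+1$. For smaller $n$ the cyclic arrangement follows a different formula, and we do not settle their question there.

We also obtain more than was conjectured. Roudneff's bound already holds for the cells that have a facet on each of $2d+1$ prescribed hyperplanes (Corollary~\ref{cor:moments}). Furthermore, for $r\ge2k+2$ and $n\ge2(r-k)+2$, the cyclic arrangement gives the only oriented matroid for which equality holds (Theorem~\ref{thm:unique}).

\subsection*{Organization}

Section~\ref{sec:sym} introduces symmetric classes and their interiors, gives examples, and collects the basic tools. The upper bound is proved in Section~\ref{sec:bound}. Section~\ref{sec:more} treats cells with many facets and the case of equality. One claim on oriented matroids is proved in the appendix.

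\section{Symmetric Classes}\label{sec:sym}

\subsection{Preliminaries}

\paragraph{Concepts and neighborhoods.}
Throughout, $X$ is a domain of $n\ge1$ points and $k\ge1$ is an integer. A \emph{concept} is an element of $\{\pm1\}^X$, and a \emph{class} is a set of concepts. For a class $H$, we let $N_t(H)$ be the set of concepts within Hamming distance $t$ of some member of $H$. Thus $N_s(N_t(H))=N_{s+t}(H)$.

\paragraph{Cubes and shattering.}
A \emph{cube} with \emph{dimension set} $D\subseteq X$ consists of all $2^{|D|}$ concepts that extend a fixed labeling of $X\setminus D$. This labeling is the \emph{tag} of the cube. A class \emph{shatters} $S$ if every labeling of $S$ extends to one of its concepts. Equivalently, the class meets every cube with dimension set $X\setminus S$. The \emph{VC dimension} is the largest size of a shattered set.

\paragraph{Restrictions and reductions.}
We write $C|S$ for the class of restrictions of the concepts of $C$ to $S$, and $C-x$ for $C|(X\setminus\{x\})$. The \emph{reduction} $C^x$ consists of the members of $C-x$ that have both of their extensions in $C$. We have
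\begin{equation}\label{eq:split}
|C|=|C-x|+|C^x|.
\end{equation}
If $C$ has VC dimension at most $r$, then so does $C-x$, and $C^x$ has VC dimension at most $r-1$. The matching identity for binomial sums is $\Phi_q(m)=\Phi_q(m-1)+\Phi_{q-1}(m-1)$.

\paragraph{Functions and levels.}
For $S\subseteq X$ let $w_S(c)=\prod_{x\in S}c(x)$. Every $f:\{\pm1\}^X\to\mathbb R$ has a unique expansion $f=\sum_S\hat f(S)w_S$. We put
\[
\supp(f)=\{c:f(c)\ne0\},\quad \spec(f)=\{S:\hat f(S)\ne0\},\quad \lev(f)=\{|S|:S\in\spec(f)\},
\]
and call the members of $\lev(f)$ the \emph{levels} of $f$. The part of $f$ on level $i$ is $f_i=\sum_{|S|=i}\hat f(S)w_S$. If $f(-c)=(-1)^jf(c)$ for all $c$, then every level of $f$ has the parity of $j$.

\subsection{Definition of symmetric classes and examples}

A class $C$ is \emph{symmetric} if $c\in C$ implies $-c\in C$. The \emph{$k$-interior} of $C$ is
\[
\inte_k(C):=\{c: N_k(\{c\})\subseteq C\}.
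\]
Restrictions, reductions and interiors of symmetric classes are symmetric.

\begin{example}\label{ex:om}
{\bf (Oriented matroids)}\\
We use the following standard facts \citep{BLSWZ}. An oriented matroid $M$ of rank $r$ on $X$ is given by its signed circuits. These are labelings of certain subsets of $X$ of size at most $r+1$. They come in opposite pairs, and every set of $r+1$ points contains the support of one. Let $T(M)$ be the class of concepts that extend no signed circuit. Its members are the acyclic reorientations of $M$, and it is empty if $M$ has a loop. If $x$ is not a loop, then the contraction $M/x$ has rank $r-1$ and $T(M/x)=T(M)^x$.

By its definition, $T(M)$ is symmetric and has VC dimension at most $r$. A reorientation $c$ is \emph{$k$-neighborly} if every signed circuit disagrees with $c$ on more than $k$ points of its support. This says exactly that $c\in\inte_k(T(M))$.
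\end{example}

\begin{example}\label{ex:arr}
{\bf (Projective arrangements)}\\
An arrangement of $n$ pseudohyperplanes in $\mathbb P^d$ lifts to an arrangement of pseudospheres in $S^d$. Choosing a positive side for each of them gives an oriented matroid $M$ of rank $d+1$ \citep{FL}. The cells of the projective arrangement correspond to the pairs $\{c,-c\}\subseteq T(M)$. The cell of $c$ has a facet on $x$ if and only if flipping $c(x)$ gives another member of $T(M)$. So the number of complete cells is $\frac12|\inte_1(T(M))|$.
\end{example}

\begin{example}\label{ex:cyc}
{\bf (Cyclic arrangements)}\\
The \emph{alternating} oriented matroid of rank $r$ on $\{1,\dots,n\}$ has as signed circuits the alternating labelings of the sets of size $r+1$. It is realized by the cyclic arrangement, whose hyperplanes have the normals $(1,i,\dots,i^{r-1})$. Its class $A_{n,r}$ consists of the sequences with at most $r-1$ sign changes, so $|A_{n,r}|=2\Phi_{r-1}(n-1)$. A flip creates at most two sign changes. Hence
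\[
\inte_k(A_{n,r})\supseteq A_{n,r-2k},\qquad\text{and}\qquad|\inte_k(A_{n,r})|\ge2\Phi_{r-2k-1}(n-1).
\]
We call an oriented matroid \emph{cyclic} if it becomes alternating after renumbering and reorienting its elements.
\end{example}

\begin{example}\label{ex:sharp}
{\bf (A domain that is one point too small)}\\
Let $r\ge2k$ and $n=2(r-k)$. Split the domain into $r-k$ consecutive pairs, and let $c=(+,+,-,-,+,+,\dots)$. A concept outside $A_{n,r}$ has an alternating subsequence of length $r+1$. At least $k+1$ pairs contain two terms of this subsequence, and on each such pair the concept differs from $c$. So $c\in\inte_k(A_{n,r})$. But $c$ has $r-k-1$ sign changes and is not in $A_{n,r-2k}$. Thus $|\inte_k(A_{n,r})|>2\Phi_{r-2k-1}(n-1)$ for this $n$.
\end{example}

\subsection{Basic properties of cubes and levels}

The first lemma says that the coefficient of a maximal set can be read off from any cube with that dimension set, whatever its tag.

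\begin{lemma}\label{lem:cube}
Let $f$ be a non-zero function and let $D\in\spec(f)$.
\begin{enumerate}
\item If $D$ is maximal in $\spec(f)$ under inclusion, then $\supp(f)$ shatters $X\setminus D$.
\item If $D$ is minimal in $\spec(f)$ under inclusion, then $\supp(f)$ shatters $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be maximal, and let $B$ be any cube with dimension set $D$. The sum of $w_Sw_D$ over $B$ is zero unless $S\supseteq D$. The only such $S$ in $\spec(f)$ is $D$ itself. Therefore
\[
\sum_{c\in B}f(c)w_D(c)=2^{|D|}\hat f(D)\ne0.
\]
So $\supp(f)$ meets $B$, which proves Part 1. For Part 2, apply Part 1 to $fw_X$. This function has the same support as $f$, and its spectrum consists of the complements of the sets in $\spec(f)$.
\end{proof}

To see the relation with \citet{MW}, suppose that a class contains two different cubes $B_1,B_2$ with dimension set $D$. The spectrum of $w_D(\mathbf 1_{B_1}-\mathbf 1_{B_2})$ consists of proper supersets of $D$, and by Part 2 the class shatters one of them. Hence a maximal shattered set carries at most one cube. This is the kind of uniqueness on which their reconstruction map rests.

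When there is room around the support, the shattered sets can be enlarged.

\begin{lemma}\label{lem:room}
Let $C$ have VC dimension at most $r<n$. If $f\ne0$ and $N_t(\supp(f))\subseteq C$ for some $t\ge0$, then
\[
\min\lev(f)\le r-t\qquad\text{and}\qquad n-\max\lev(f)\le r-t.
\]
\end{lemma}
\begin{proof}
Suppose that $\supp(f)$ shatters $S$. Then $C$ shatters every set obtained by adding at most $t$ points to $S$, because the labels of the added points can be corrected by flipping them. So $\min\{n,|S|+t\}\le r$, and since $n>r$ we get $|S|\le r-t$. Now apply Lemma~\ref{lem:cube} to a smallest and to a largest set of $\spec(f)$. It shows that $\supp(f)$ shatters a set of size $\min\lev(f)$ and a set of size $n-\max\lev(f)$.
\end{proof}

The same room can be spent in another way, since one step suffices to remove one level. Write $c^{(x)}$ for $c$ with the label of $x$ flipped, and define
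\[
(L_jf)(c):=\sum_{x\in X}f(c^{(x)})-(n-2j)f(c).
\]

\begin{lemma}\label{lem:remove}
Let $J$ be a finite set of integers and let $g=\bigl(\prod_{j\in J}L_j\bigr)f$. Then $\supp(g)\subseteq N_{|J|}(\supp(f))$ and $\lev(g)=\lev(f)\setminus J$.
\end{lemma}
\begin{proof}
If $(L_jf)(c)\ne0$, then $f$ is non-zero at $c$ or at a neighbor of $c$. This gives the first statement. Next, $\sum_xw_S(c^{(x)})=(n-2|S|)w_S(c)$, so $L_jw_S=2(j-|S|)w_S$. Hence $g_i=\bigl(\prod_{j\in J}2(j-i)\bigr)f_i$, and the factor vanishes exactly when $i\in J$.
\end{proof}

\section{An optimal bound for the interior of a symmetric class}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let $r\ge2k$ and $n\ge2(r-k)+1$. Every symmetric class $C$ of VC dimension at most $r$ on $n$ points satisfies
\[
|\inte_k(C)|\le2\,\Phi_{r-2k-1}(n-1).
\]
\end{theorem}

By Example~\ref{ex:cyc} the bound is attained, and by Example~\ref{ex:sharp} it fails for $n=2(r-k)$.

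Fix $C,r,k,n$ as in the theorem and note that $n>r$. Put $q=r-2k-1$. Let $V$ be the vector space of all functions $f$ with
\[
\supp(f)\subseteq\inte_k(C)\qquad\text{and}\qquad f(-c)=(-1)^qf(c)\ \text{ for all }c.
\]
Such a function has one free value for each pair $\{c,-c\}$ in the interior, so $\dim V=\frac12|\inte_k(C)|$. We bound this dimension by compressing the members of $V$, as described in Algorithm~\ref{alg}.

\begin{algorithm}[H]
The compression map $\kappa$:
\begin{itemize}
\item Input: A function $f\in V$.
\item Output: The numbers $\hat f(S)$ for all $S$ with $|S|\in\{q,q-2,q-4,\dots\}$.
\end{itemize}
The reconstruction map:
\begin{itemize}
\item Input: A list of numbers produced by $\kappa$.
\item Output: Any function of $V$ that has these coefficients.
\end{itemize}
\caption{\label{alg}\bf (A linear compression scheme for the interior)}
\end{algorithm}

The number of coefficients kept is $\binom nq+\binom n{q-2}+\cdots$, which equals $\Phi_q(n-1)$ by Pascal's rule. The theorem therefore follows if the reconstruction is always correct, that is, if the linear map $\kappa$ has a trivial kernel.

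What would a function in the kernel look like? The first of two lemmas shows that it has at most $k$ levels.

\begin{lemma}\label{lem:few}
If $f\in V$ and $\kappa(f)=0$, then $\lev(f)\subseteq\{r-2k+1,\,r-2k+3,\,\dots,\,r-1\}$.
\end{lemma}
\begin{proof}
Let $J$ be the set of $k$ integers in the statement. All levels of $f$ have the parity of $q$, and all of them exceed $q$ because $\kappa(f)=0$. So each level of $f$ is in $J$ or is at least $r+1$.

Let $g=\bigl(\prod_{j\in J}L_j\bigr)f$. By Lemma~\ref{lem:remove}, the support of $g$ lies in $N_k(\inte_k(C))\subseteq C$, and every level of $g$ is at least $r+1$. If $g$ were non-zero, this would contradict Lemma~\ref{lem:room} with $t=0$. Hence $g=0$, and $\lev(f)\setminus J=\lev(g)$ is empty.
\end{proof}

The second lemma shows that so few levels are impossible. This is where the lower bound on $n$ is used in full.

\begin{lemma}\label{lem:many}
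Every non-zero $f\in V$ has more than $k$ levels.
\end{lemma}
\begin{proof}
Suppose that $f$ has $m$ levels, where $1\le m\le k$. Let $a$ be the lowest and $b$ the highest. All levels have the same parity, so
\begin{equation}\label{eq:gap}
b-a\ge2(m-1).
\end{equation}
Use Lemma~\ref{lem:remove} to remove the $m-1$ levels other than $a$. This gives a function $g$ with $\lev(g)=\{a\}$. In the same way we get a function $h$ with $\lev(h)=\{b\}$. Both are supported in $N_{m-1}(\inte_k(C))$. So with $t=k-(m-1)$, both $N_t(\supp(g))$ and $N_t(\supp(h))$ lie in $C$.

Apply the second inequality of Lemma~\ref{lem:room} to $g$, and the first one to $h$:
\[
n-a\le r-t,\qquad b\le r-t.
\]
Adding these and using \eqref{eq:gap}, we obtain
\[
n+2(m-1)\le2(r-t)=2(r-k)+2(m-1).
\]
This contradicts $n\ge2(r-k)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:few} and~\ref{lem:many}, the only $f\in V$ with $\kappa(f)=0$ is $f=0$. Hence $\frac12|\inte_k(C)|=\dim V\le\Phi_q(n-1)$.
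\end{proof}

Examples~\ref{ex:om}, \ref{ex:arr} and~\ref{ex:cyc} translate the theorem into geometry. The second part below is the case $k=1$, $r=d+1$ of the first, and it is Roudneff's conjecture.

\begin{corollary}\label{cor:roudneff}
\leavevmode
\begin{enumerate}
\item An oriented matroid of rank $r\ge2k$ on $n\ge2(r-k)+1$ elements has at most $2\Phi_{r-2k-1}(n-1)$ reorientations that are $k$-neighborly.
\item An arrangement of $n\ge2d+1\ge5$ pseudohyperplanes in $\mathbb P^d$ has at most $\sum_{i=0}^{d-2}\binom{n-1}i$ complete cells.
\end{enumerate}
The cyclic arrangement attains both bounds.
\end{corollary}

\section{Cells with many facets and the case of equality}\label{sec:more}

In this section we combine Theorem~\ref{thm:main} with the recursion \eqref{eq:split}, which is also the recursion behind the reduction of \citet{Rou}. For $Y\subseteq X$, let $\inte_k(C;Y)$ be the set of concepts of $C$ that stay in $C$ whenever at most $k$ labels inside $Y$ are flipped. Thus $\inte_k(C;X)=\inte_k(C)$. For every point $x$, the definitions give
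\begin{equation}\label{eq:minor}
\inte_k(C;Y)-x\subseteq\inte_k(C-x;Y\setminus\{x\}),\qquad
\inte_k(C;Y)^x\subseteq\inte_k(C^x;Y\setminus\{x\}).
\end{equation}

\paragraph{Cells with many facets.}
The bound of Theorem~\ref{thm:main} does not grow if only a few prescribed labels may be flipped.

\begin{theorem}\label{thm:Y}
Let $C$ be a symmetric class of VC dimension at most $r$ on $n$ points, where $r\ge2k$. If $|Y|\ge2(r-k)+1$, then $|\inte_k(C;Y)|\le2\Phi_{r-2k-1}(n-1)$.
\end{theorem}
\begin{proof}
If $r=2k$, then $\inte_k(C|Y)$ is empty by Theorem~\ref{thm:main}. It contains the restriction of every member of $\inte_k(C;Y)$, so the latter set is empty too.

In general we use induction on $|X\setminus Y|$, for all $r$ at once. The case $Y=X$ is Theorem~\ref{thm:main}. Otherwise pick $x\notin Y$, assume $r>2k$, and put $q=r-2k-1$. The induction hypothesis applies to $C-x$ with $r$, and to $C^x$ with $r-1$. By \eqref{eq:split} and \eqref{eq:minor},
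\[
|\inte_k(C;Y)|\le2\Phi_q(n-2)+2\Phi_{q-1}(n-2)=2\Phi_q(n-1).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:moments}
Consider an arrangement of $n$ pseudohyperplanes in $\mathbb P^d$, where $d\ge2$, and let $2d+1\le j\le n$. For any $j$ of the pseudohyperplanes, at most $\Phi_{d-2}(n-1)$ cells have a facet on each of them. Consequently, if $\deg(P)$ is the number of facets of the cell $P$, then
\[
\sum_{P}\binom{\deg(P)}{j}\le\binom nj\Phi_{d-2}(n-1),
\]
with equality for the cyclic arrangement.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:Y} for $k=1$ and $r=d+1$. Summing it over all sets of $j$ pseudohyperplanes gives the inequality. In the cyclic arrangement, the complete cells alone contribute the right hand side.
\end{proof}

\paragraph{Equality forces the cyclic arrangement.}
For $r=2k+1$ the bound of Corollary~\ref{cor:roudneff} equals $2$, and every $k$-neighborly oriented matroid attains it. In higher rank the situation is rigid.

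\begin{theorem}\label{thm:unique}
Let $r\ge2k+2$ and $n\ge2(r-k)+2$. If an oriented matroid $M$ of rank $r$ on $n$ elements has $2\Phi_{r-2k-1}(n-1)$ reorientations that are $k$-neighborly, then $M$ is cyclic. In particular, for $d\ge3$ and $n\ge2d+2$, the cyclic arrangement is the only one, up to combinatorial equivalence, that attains Roudneff's bound.
\end{theorem}

The induction step uses the following claim, whose proof is in Appendix~\ref{app}.

\begin{claim}\label{claim:glue}
Let $M$ be an oriented matroid without loops, of rank $r\ge4$, on $n\ge r+4$ elements. If $M/x$ is cyclic for every $x$, then $M$ is cyclic.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $C=T(M)$, $I=\inte_k(C)$ and $q=r-2k-1\ge1$. Since $C$ is not empty, $M$ has no loops. For each $x$, Theorem~\ref{thm:main} applies to $C-x$, and so $|I-x|\le2\Phi_q(n-2)$ by \eqref{eq:minor}. Then \eqref{eq:split} gives
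\begin{equation}\label{eq:red}
|I^x|\ge2\Phi_q(n-1)-2\Phi_q(n-2)=2\Phi_{q-1}(n-2)>0.
\end{equation}
We proceed by induction on $q$.

Let $q=1$, so that $r=2k+2$ and $|I|=2n$. Form a multigraph whose $n$ vertices are the pairs $\{c,-c\}\subseteq I$. By \eqref{eq:red}, for each $x$ we can choose two concepts of $I$ that differ only at $x$. Join their pairs by an edge labeled $x$. A multigraph with $n$ vertices and $n$ edges has a cycle. Start from a concept $c$ in a vertex of this cycle, and flip the labels of its edges one after the other. Because $I$ is symmetric, we stay in $I$ and end at $c$ or at $-c$. No point is flipped twice, so we end at $-c$ and every point is flipped once. After renumbering and reorienting, this path and its negative form $A_{n,2}$. Hence $A_{n,2}\subseteq I$.

Now let $U$ be a set of $r+1=2k+3$ points, and let $y_1,\dots,y_{2k+3}$ be a labeling of $U$, listed in increasing order of the points. The numbers
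\[
s_j=\sum_{i\le j}y_i-\sum_{i>j}y_i\qquad(0\le j\le2k+3)
\]
are odd, and $s_j-s_{j-1}=2y_j$. If they all equal $\pm1$, then $y$ alternates. Otherwise $|s_j|\ge3$ for some $j$. Then $y$ is within distance $k$ of the restriction of a member of $A_{n,2}$, and so $y\in C|U$.

Thus only the two alternating labelings can be missing from $C|U$. A signed circuit supported on a proper subset of $U$ would exclude two labelings at distance one, so there is no such circuit. It follows that $U$ is the support of a signed circuit, and that this circuit alternates. As $U$ was arbitrary, $M$ is alternating.

Let $q\ge2$. By \eqref{eq:minor} and \eqref{eq:red}, each contraction $M/x$ attains the bound of Corollary~\ref{cor:roudneff} for rank $r-1$ and $n-1$ elements. By induction it is cyclic. Since $n\ge2(r-k)+2\ge r+4$, Claim~\ref{claim:glue} shows that $M$ is cyclic.
\end{proof}

\section{Discussion}

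We proved the conjecture of \citet{Rou}, and its extension to $k$-neighborly reorientations for $n\ge2(r-k)+1$. The geometry of the arrangement entered the upper bound only through symmetry and the VC dimension.

The question of \citet{HKM} also makes sense for $r<n\le2(r-k)$. In that range the cyclic arrangement can have extra $k$-neighborly reorientations (Example~\ref{ex:sharp}), and we do not know whether it is still optimal. A proof would have to use more about oriented matroids than we did. Indeed, remove two opposite Hamming balls of radius one from $\{\pm1\}^n$. The remaining class is symmetric and has VC dimension at most $n-2$, and its $1$-interior misses $(1+o(1))n^2$ concepts. The complement of $A_{n,n-2}$ is a reorientation of $A_{n,2}$, so the $1$-interior of $A_{n,n-2}$ misses $|N_1(A_{n,2})|=(2+o(1))n^2$ concepts. Among general symmetric classes, the cyclic one is therefore not optimal there.

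It also remains open whether Theorem~\ref{thm:unique} extends to the boundary case $n=2(r-k)+1$.

\appendix

\section{Proof of Claim~\ref{claim:glue}}\label{app}

Let $B$ be a set of $r$ elements and let $x\in B$. Then $B\setminus\{x\}$ is a basis of the cyclic oriented matroid $M/x$, so $B$ is a basis of $M$. Hence $M$ is uniform.

We use its chirotope $\chi$ \citep{BLSWZ}. This is an antisymmetric $\pm1$ valued function of $r$ distinct elements, and the pair $\pm\chi$ determines $M$. Reorienting $x$ negates the values that involve $x$. The contraction $M/x$ has the chirotope $\chi(x,\cdot)$. The alternating oriented matroid has the chirotope $\chi_0(x_1,\dots,x_r)=\prod_{i<j}\sign(x_j-x_i)$. Every oriented matroid of rank two is realized by vectors in the plane.

\paragraph{Cross ratios.}
For a set $R$ of $r-2$ elements and distinct $a,b,c,e\notin R$, define
\[
[a,b;c,e]_R:=\chi(R,a,c)\,\chi(R,b,e)\,\chi(R,a,e)\,\chi(R,b,c).
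\]
This sign is not affected by reordering $R$ or by reorienting elements. For $\chi_0$ it equals $\sign\bigl((c-a)(e-b)(e-a)(c-b)\bigr)$, which does not depend on $R$. Every $M/x$ is cyclic, so in $M$ the sign is the same for any two sets $R$ that share an element. We can pass between any two admissible sets $R$ by exchanging one element at a time, and consecutive sets intersect because $r-2\ge2$. Hence the sign does not depend on $R$ at all, and we drop the subscript. The definition gives
\begin{equation}\label{eq:cr}
[a,b;c,e]=[b,a;c,e]=[c,e;a,b],\qquad[a,b;c,e]=[p,a;c,e]\,[p,b;c,e],
\end{equation}
where $p$ is a fifth element and, for the last identity, $R$ is chosen to avoid all five.

\paragraph{A linear order.}
Fix an element $p$ and let $Z=X\setminus\{p\}$. For distinct $a,b,c\in Z$, say that $b$ is \emph{between} $a$ and $c$ if $[p,b;a,c]=-1$.

Let $W\subseteq Z$ have at most five elements. Since $n\ge r+4$, we can choose $R$ disjoint from $W\cup\{p\}$. Realize $M/R$ in the plane, and reorient so that the vectors of $W$ lie in the open half-plane to the left of $p$. Ordering them by angle gives a linear order of $W$ with exactly the above betweenness relation. Such an order is unique up to reversal.

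Fix distinct $u,v\in Z$. For distinct $a,b\in Z$, write $a\prec b$ if $a$ precedes $b$ in the order of $\{u,v,a,b\}$ in which $u$ precedes $v$. On any three elements $a,b,c$, the relation $\prec$ agrees with the corresponding order of $\{u,v,a,b,c\}$. So $\prec$ is a linear order of $Z$ that induces the betweenness relation.

Number $X$ as $1,\dots,n$, with $p$ first and then $Z$ in the order $\prec$. Now $\chi$ and $\chi_0$ have the same cross ratios of the form $[p,b;a,c]$. By \eqref{eq:cr}, all their cross ratios agree.

\paragraph{The reorientation.}
The product $\eta=\chi\chi_0$ is a function of unordered sets of size $r$. Equality of the cross ratios means that
\[
\eta(R\cup\{a,c\})\,\eta(R\cup\{b,c\})=\eta(R\cup\{a,e\})\,\eta(R\cup\{b,e\}).
\]
For a set $S\subseteq X\setminus\{a,b\}$ of size $r-1$, consider $\tau(a,b):=\eta(S\cup\{a\})\,\eta(S\cup\{b\})$. By the last identity, this value does not change when one element of $S$ is exchanged, so it does not depend on $S$.

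Put $\tau_p=1$, and $\tau_a=\tau(a,p)$ for $a\ne p$. Choosing $S$ disjoint from $\{a,b,p\}$ shows that $\tau(a,b)=\tau_a\tau_b$. It follows that $\eta(B)\prod_{x\in B}\tau_x$ does not change when one element of $B$ is exchanged, and so it is constant. Therefore reorienting the elements $x$ with $\tau_x=-1$ turns $\chi$ into $\pm\chi_0$, and $M$ is cyclic. \qed

\end{document}
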